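\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp convergence radius of discrete high-index saddle dynamics with approximate eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete high-index saddle dynamics relies on an unstable subspace that is computed only up to an error $\alpha$. When this error persists, the available convergence estimates require $\alpha=O(1/\kappa)$, where $\kappa$ is the condition number of the Hessian. We prove local linear convergence for every $\alpha<1/\sqrt2$, at the exact worst-case rate, in a ball whose radius scales like $\kappa^{-\alpha^2/(2-2\alpha^2)}$. The threshold $1/\sqrt2$ is optimal for every index. The radius is optimal, up to a factor depending only on $\alpha$, once the stable and unstable subspaces both have dimension at least $3+\log^2\kappa$. When the Hessian bounds hold in the whole space, we further prove global convergence for $\alpha<1/\sqrt{\kappa+1}$, and we show that this second threshold is optimal when both subspaces have dimension at least two.
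\end{abstract}

\begin{keywords}
saddle dynamics, saddle point, approximate eigenvectors, convergence radius, worst-case analysis
\end{keywords}

\begin{AMS}
37M05, 37N30, 65K10, 65L20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Discrete high-index saddle dynamics}{Sharp convergence radius}

\section{Introduction}
Saddle points of an energy describe the transitions between its stable states, and their computation is a basic task in physics, chemistry and materials science. Index-$1$ saddle points can be located by the dimer method \cite{dimer} or the gentlest ascent dynamics \cite{gad}. The high-index saddle dynamics \cite{hisd} treats an arbitrary index $k$ and is used to build solution landscapes \cite{landscape}. For an energy $E$ on $\R^d$, its discrete position update is
\begin{equation}\label{scheme}
x^{(n+1)}=x^{(n)}-\beta\,(I-2\hat P_n)\nabla E(x^{(n)}),\qquad
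\hat P_n=\sum_{i=1}^k\hat v_i^{(n)}\big(\hat v_i^{(n)}\big)^\top .
\end{equation}
The orthonormal vectors $\hat v_i^{(n)}$ approximate the eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x^{(n)})$. These vectors are expensive to compute. It therefore matters how large the error $\alpha$ of the projector $\hat P_n$ may be, and how this error affects the rate and the region of convergence.

Local rates in the index-$1$ case were obtained in \cite{gould,zhangdu}, and Levitt and Ortner \cite{levitt} studied regions of attraction and cycling. The general case was analyzed by Luo, Zheng, Cheng and Zhang \cite{lzcz}. Suppose that, within distance $\delta$ of the saddle point $x^*$, the Hessian is $M$-Lipschitz and its eigenvalues have moduli in $[\mu,L]$, and let $\kappa=L/\mu$. Their main result \cite[Theorem 5.5]{lzcz} gives linear convergence of (\ref{scheme}), for a suitable $\beta$, provided that
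\begin{equation}\label{old}
\eta_0:=1-\alpha-\kappa\alpha(\alpha+5)>0,\qquad \|x^{(0)}-x^*\|<\min\{\delta,2\mu\eta_0/M\}.
\end{equation}
In particular, $\alpha<1/(5\kappa)$ is needed. Later work covers variants with momentum \cite{ahisd}, preconditioning \cite{precond} and curvature scaling \cite{scs}. The estimates for approximate eigenvectors in \cite[Theorem 5.2]{precond} and \cite[Theorem 4.6]{scs} again require an error at most of the order of the inverse of the relevant condition number. For the continuous dynamics, Shi, Zhang, Zheng and Zhu \cite[Theorem 3.2]{szzz} obtain the radius $\min\{\delta,2\mu(1-2\kappa\alpha)/M\}$ for $\alpha<1/(2\kappa)$. Du and Shi \cite{dushi} prove local convergence with one eigenvector update per step, a result that concerns a particular eigensolver rather than a prescribed error level.

The radii in \cite{lzcz,szzz} vanish when $\alpha$ reaches the order $1/\kappa$. We determine what happens for larger errors. Our main result is that, for each fixed $0<\alpha<1/\sqrt2$, the convergence radius that can be guaranteed uniformly in $k$ and $d$ has the exact order
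\begin{equation}\label{headline}
\kappa^{-\frac{\alpha^2}{2(1-\alpha^2)}}\,\min\Big\{\delta,\frac{\mu}{M}\Big\}\qquad(\kappa\to\infty),
\end{equation}
see Theorems \ref{main} and \ref{radius}. Within this radius the iterates converge at the exact worst-case linear rate, while for $\alpha\ge1/\sqrt2$ convergence can fail for every step size. As an illustration, let $\kappa=10^6$. Then (\ref{old}) requires $\alpha<2\times10^{-7}$, whereas the power of $\kappa$ in (\ref{headline}) is still about $1/2$ at $\alpha=0.3$. We also identify $1/\sqrt{\kappa+1}$ as the threshold for global convergence when $\delta=\infty$ (Theorems \ref{global} and \ref{cycle}).

Several ingredients come from earlier work. Near $x^*$, the scheme behaves like a gradient method with a relative error. The optimal rate $\rho_*$ below, and the alternating rotations that attain it, are those found by de Klerk, Glineur and Taylor \cite[Theorem 5.1 and Example 5.2]{dgt} for strongly convex minimization with exact line search. An energy estimate of that kind gives only the factor $\kappa^{-1/2}$ in (\ref{headline}). To reach the sharp exponent we construct a time-dependent Lyapunov function, modeled on the classical potential for gradient descent \cite{bansal}. The use of $\|\nabla E\|$ in the global result follows \cite{levitt}. Our counterexamples use geometrically spaced eigenvalues, as do the path length bounds in \cite{gupta}, and a logarithmic cutoff of the kind used in \cite{baer}.

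Section 2 fixes the setting, and Section 3 collects three lemmas. The convergence theorems are proved in Section 4, and the examples showing their sharpness are constructed in Section 5. Section 6 discusses what remains open.

\section{Preliminaries}

\subsection{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $|B|=(B^\top B)^{1/2}$ for a square matrix $B$. Let $E:\R^d\to\R$ be twice differentiable with $\nabla E(x^*)=0$, and let $1\le k\le d-1$. We translate the coordinates so that $x^*=0$, and put $r_n=\|x^{(n)}\|$. The hypothesis on $E$ is that of \cite{lzcz}, with $\delta=\infty$ allowed.

\begin{assumption}\label{asm}
There are $\delta\in(0,\infty]$, $M>0$ and $0<\mu<L$ such that, whenever $\|x\|,\|y\|<\delta$,
\begin{enumerate}
\item[(i)] $\|\nabla^2E(x)-\nabla^2E(y)\|\le M\|x-y\|$;
\item[(ii)] $\nabla^2E(x)$ has $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ eigenvalues in $[\mu,L]$.
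\end{enumerate}
\end{assumption}

For such $x$ and $y$, condition (i) gives
\begin{equation}\label{taylor}
\|\nabla E(y)-\nabla E(x)-\nabla^2E(x)(y-x)\|\le\tfrac12M\|y-x\|^2.
\end{equation}
Let $P(x)$ be the orthogonal projector onto the span of the eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x)$, and let $S(x)=I-2P(x)$. Then $S(x)\nabla^2E(x)=|\nabla^2E(x)|$ for $\|x\|<\delta$.

\subsection{Saddle dynamics with approximate eigenvectors}
As in \cite{lzcz}, the eigensolver enters only through its accuracy. A step of (\ref{scheme}) is called \emph{$\alpha$-admissible} if $\hat P_n$ is an orthogonal projector of rank $k$ with
\[
\|\hat P_n-P(x^{(n)})\|\le\alpha .
\]
A sequence is $\alpha$-admissible if all its steps are. For $\alpha=\sin\theta$ with $0\le\theta\le\pi/4$ we set
\[
\omega=\cos2\theta=1-2\alpha^2,\qquad \varepsilon=\sin2\theta,\qquad
p=\tan^2\theta=\frac{\alpha^2}{1-\alpha^2}=\frac{1-\omega}{1+\omega}.
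\]
The thresholds $\alpha=1/\sqrt2$ and $\alpha=1/\sqrt{\kappa+1}$ correspond to $p=1$ and $p=1/\kappa$. The convergence rate will be
\[
\rho=\rho(\beta)=\frac{\omega\beta(L-\mu)}2+\sqrt{\Big(1-\frac{\omega\beta(L+\mu)}2\Big)^2+\varepsilon^2\beta^2\mu L},
\]
which is the larger root of the polynomial
\begin{equation}\label{poly}
(z-1+\omega\beta\mu)(z+1-\omega\beta L)-\varepsilon^2\beta^2\mu L .
\end{equation}
We also define
\[
\beta_*=\frac{2\omega}{(1+\varepsilon)L+(1-\varepsilon)\mu},\qquad
\rho_*=\frac{(1+\varepsilon)\kappa-(1-\varepsilon)}{(1+\varepsilon)\kappa+(1-\varepsilon)}.
\]
Throughout, $c$, $C$, their subscripted versions and the constants in $O(\cdot)$ are positive and \emph{depend only on $\alpha$}. The values of $c$ and $C$ may change from line to line.

\section{Auxiliary lemmas}
We first compare the search direction with the gradient of a convex quadratic function. Let $A=|\nabla^2E(0)|$ and
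\[
u_n=(I-2\hat P_n)\nabla E(x^{(n)}),\quad g_n=Ax^{(n)},\quad f_n=\ip{x^{(n)}}{Ax^{(n)}},\quad \xi_n=\frac{2Mr_n}{\mu}.
\]

\begin{lemma}\label{angle}
Let Assumption \ref{asm} hold, let $r_n<\delta$, and let the $n$th step be $\alpha$-admissible.
\begin{enumerate}
\item[(a)] The matrix $W=(I-2\hat P_n)S(x^{(n)})$ is orthogonal, and $\ip{Wz}{z}\ge\omega\|z\|^2$ for all $z\in\R^d$.
\item[(b)] If $\xi_n\le1$, then $\|u_n\|^2\le(1+\xi_n)\|g_n\|^2$ and $\ip{u_n}{g_n}\ge(\omega-\xi_n)\|g_n\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x^{(n)}$. The matrix $W$ is a product of two reflections, and $W-I=2(P(x)-\hat P_n)S(x)$ has norm at most $2\alpha$. Part (a) follows from $\ip{Wz}{z}=\|z\|^2-\frac12\|Wz-z\|^2$.

For (b) we use the $\sin\Theta$ theorem \cite{dk} in the following form. If two symmetric matrices $H$ and $H'$ each have $k$ eigenvalues in $(-\infty,-\mu]$ and all others in $[\mu,\infty)$, then the projectors onto their negative eigenspaces differ in norm by at most $\|H-H'\|/(2\mu)$. Hence $\|S(x)-S(0)\|\le\xi_n/2$.

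Let $H=\nabla^2E(0)$. Since $\|Hx\|=\|g_n\|\ge\mu r_n$, (\ref{taylor}) gives $\|\nabla E(x)-Hx\|\le\frac14\xi_n\|g_n\|$. Therefore $\|u_n\|\le(1+\frac14\xi_n)\|g_n\|$ and
\[
\|u_n-Wg_n\|=\|S(x)\nabla E(x)-S(0)Hx\|\le\tfrac34\xi_n\|g_n\|.
\]
These two bounds and (a) imply (b).
\end{proof}

\begin{lemma}\label{rho}
Let $0<\alpha<1/\sqrt2$ and $\beta>0$, and put $a=(1-\rho)/(\beta\mu)$ and $b=(1+\rho)/(\beta L)$. Then
\begin{enumerate}
\item[(a)] $a<\omega<b$, $\ b-a\ge2\varepsilon$ and $1-\omega(a+b)+ab=0$;
\item[(b)] $\rho(\beta)<1$ if and only if $\beta L<2\omega$;
\item[(c)] $\rho(\beta)\ge\rho(\beta_*)=\rho_*\ge\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The larger root of (\ref{poly}) is the one at which both linear factors are positive. Thus $\rho$ is characterized by $a<\omega<b$ and $(\omega-a)(b-\omega)=\varepsilon^2$, which gives (a).

The value of (\ref{poly}) at $z=1$ is $\beta\mu(2\omega-\beta L)$, and it is positive if $\rho<1$. Conversely, if $\beta L<2\omega$, then this value is positive and the vertex $\omega\beta(L-\mu)/2$ is less than $1$, so $\rho<1$. This proves (b).

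In (c) we may assume $\rho<1$, so that $a>0$. From $\omega(a+b)=1+ab\ge2\sqrt{ab}$ we get $(b-a)/(b+a)\ge\varepsilon$. Hence
\[
\frac{1+\rho}{1-\rho}=\kappa\,\frac ba\ge\kappa\,\frac{1+\varepsilon}{1-\varepsilon}=\frac{1+\rho_*}{1-\rho_*},
\]
and so $\rho\ge\rho_*\ge\varepsilon$. The pair $(\beta_*,\rho_*)$ gives $a=(1-\varepsilon)/\omega$ and $b=(1+\varepsilon)/\omega$. These satisfy the characterization above, so $\rho(\beta_*)=\rho_*$.
\end{proof}

The exponent in (\ref{headline}) comes from the coefficient $p/s$ in the next lemma. Let
\[
\bar t=\frac2{1+\varepsilon},\qquad \chi(t)=(1-\omega)t+\frac{\omega(1+\varepsilon-\omega)}2\,t^2,\qquad \psi_s(t)=p+s\chi(t).
\]

\begin{lemma}\label{scalar}
Let $0<\alpha<1/\sqrt2$. There is $s_*\ge1$, depending only on $\alpha$, such that for all $s\ge s_*$, $t\in[0,\bar t\,]$ and $y,e\in\R$,
\[
\psi_{s+1}(t)\big((1-t)y+e\big)^2\le\Big[\Big(1+\frac ps+\frac C{s^2}\Big)\psi_s(t)+Ct^2\Big]y^2+(s+1)\big(e^2-\varepsilon^2t^2y^2\big).
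\]
\end{lemma}

\begin{proof}
Put $\nu=1/(s+1)$ and $q=\nu\psi_{s+1}(t)=\chi(t)+p\nu$. The function $\chi$ is increasing and $\chi(\bar t)=\varepsilon\bar t<1$. We can therefore choose $s_*$ so that $0<q\le(1+\varepsilon\bar t)/2<1$. Define
\[
\mathcal F(q)=\frac{(t-q)^2}{1-q}=\frac{(1-t)^2}{1-q}-2(1-t)+1-q .
\]
Young's inequality and $\varepsilon^2+\omega^2=1$ give
\begin{equation}\label{young}
\begin{aligned}
q\big((1-t)y+e\big)^2&\le\frac{q(1-t)^2}{1-q}\,y^2+e^2\\
&=\big[q+\mathcal F(q)-\omega^2t^2\big]y^2+e^2-\varepsilon^2t^2y^2 .
\end{aligned}
\end{equation}
Expanding with $\chi=\chi(t)$, we find
\[
\omega^2t^2(1-\chi)-(t-\chi)^2=\omega^2\varepsilon\,t^3(1-t/\bar t\,)\ge0,
\]
that is, $\mathcal F(\chi)\le\omega^2t^2$. Consequently
\[
\mathcal F(q)-\omega^2t^2\le\mathcal F(q)-\mathcal F(\chi)=p\nu\Big[\frac{(1-t)^2}{(1-\chi)(1-\chi-p\nu)}-1\Big].
\]
The bracket is a smooth function of $(t,\nu)$ on $[0,\bar t\,]\times[0,1/(s_*+1)]$. By Taylor's formula at the origin, it equals $p\nu-2\omega t+O(t^2+\nu^2)$ on this rectangle. Since $1-\omega-2p\omega=p(1-\omega)$, we obtain
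\[
\begin{aligned}
(s+1)\big[q+\mathcal F(q)-\omega^2t^2\big]&\le\psi_s(t)+\chi(t)+p^2\nu-2p\omega t+C(t^2+\nu^2)\\
&\le\psi_s(t)+p\big(p\nu+(1-\omega)t\big)+C(t^2+\nu^2).
\end{aligned}
\]
Finally, $p\nu+(1-\omega)t\le\psi_s(t)/s$ and $\nu^2\le\psi_s(t)/(ps^2)$. Multiplying (\ref{young}) by $s+1$ gives the claim.
\end{proof}

\section{Convergence rates of index-$k$ saddle dynamics}
In this section Assumption \ref{asm} holds, $k$ and $d$ are arbitrary, and $\{x^{(n)}\}$ is any $\alpha$-admissible sequence with step size $\beta>0$. We consider two ranges of $\alpha$. In each we estimate one step and then deduce convergence.

\subsection{The case of $\alpha<1/\sqrt{\kappa+1}$}
In this range the linearized step is a contraction in the Euclidean norm. Let $G_n=\|\nabla E(x^{(n)})\|$, $\eta=1-(\kappa+1)\alpha^2>0$ and
\[
\sigma=\frac{\beta(L-\mu)}2+\sqrt{1-\omega\beta(L+\mu)+\frac{\beta^2(L+\mu)^2}4}.
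\]

\begin{theorem}\label{euclid}
If $r_n<\delta$, then
\begin{equation}\label{rstep}
r_{n+1}\le\sigma r_n+\tfrac12\beta Mr_n^2 .
\end{equation}
If also $r_{n+1}<\delta$, then $G_{n+1}\le\sigma G_n+\frac12\beta^2MG_n^2$. Moreover, $\sigma\le1-\beta\mu(\eta-\beta L/2)$ whenever $\beta L\le2\eta$.
\end{theorem}

\begin{proof}
Let $H_n=\nabla^2E(x^{(n)})$ and $Q=I-\beta(I-2\hat P_n)H_n$. With $W$ as in Lemma \ref{angle},
\[
Q=\Big(I-\frac{\beta(L+\mu)}2W\Big)-\beta W\Big(|H_n|-\frac{L+\mu}2I\Big).
\]
By Lemma \ref{angle}(a), the norm of the first term is at most the square root in $\sigma$. The norm of the second is at most $\beta(L-\mu)/2$. Thus $\|Q^\top\|=\|Q\|\le\sigma$. Both recursions now follow, because (\ref{taylor}) gives
\[
\|x^{(n+1)}-Qx^{(n)}\|\le\tfrac12\beta Mr_n^2,\qquad
\|\nabla E(x^{(n+1)})-Q^\top\nabla E(x^{(n)})\|\le\tfrac12\beta^2MG_n^2 .
\]
If $\beta L\le2\eta$, then $h=1-\beta(L-\mu)/2$ lies in $(0,1]$, and
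\[
\sigma=1-h+\sqrt{h^2-\beta\mu(2\eta-\beta L)}\le1-\frac{\beta\mu(2\eta-\beta L)}{2h}.
\]
This proves the last assertion.
\end{proof}

\begin{theorem}\label{global}
Let $0\le\alpha<1/\sqrt{\kappa+1}$.
\begin{enumerate}
\item[(a)] If $\beta L<2\eta$ and $r_0<\min\{\delta,2(1-\sigma)/(\beta M)\}$, then $r_n\le(\sigma+\frac12\beta Mr_0)^nr_0\to0$.
\item[(b)] If $\delta=\infty$, then for every $x^{(0)}$ and every $\beta$ with $\beta L\le\eta$ and $2\beta MG_0\le\mu\eta$,
\[
\mu r_n\le G_n\le\Big(1-\frac{\beta\mu\eta}4\Big)^nG_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{rstep}) by induction. In (b) we have $\sigma\le1-\beta\mu\eta/2$ and $\frac12\beta^2MG_0\le\beta\mu\eta/4$, so the bound on $G_n$ also follows by induction. By Hadamard's theorem \cite{ortega}, a $C^1$ map of $\R^d$ to itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $\nabla E$ has a $\mu^{-1}$-Lipschitz inverse, and $\mu r_n\le G_n$.
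\end{proof}

\begin{remark}
The bound $\|Q\|\le\sigma$ is attained by the matrix (\ref{Qex}) below, so it is at least as strong as the bound on $\|Q\|$ in \cite[Theorem 5.4]{lzcz}. Thus (\ref{rstep}) implies the recursion from which the main theorem of \cite{lzcz} is derived.
\end{remark}

\subsection{The case of $\alpha<1/\sqrt2$}
For larger errors, $r_n$ may grow for a long time before it decays. We measure the decay by $f_n$ and control the growth by
\[
\Psi_s(x)=\ip{x}{\psi_s(T)x},\qquad T=\beta A/\omega .
\]
Since $\chi(t)\ge(1-\omega)t$, we have
\begin{equation}\label{Psilow}
\Psi_s(x^{(n)})\ge p\,r_n^2+(1-\omega)s\beta f_n .
\end{equation}

\begin{theorem}\label{single}
Let $0<\alpha<1/\sqrt2$ and $\gamma:=2\omega-\beta L>0$. Suppose that $r_n<\delta$ and $\zeta_n:=10\xi_n/(\gamma\varepsilon)\le1/2$. Then
\begin{align}
f_n-f_{n+1}&\ge\tfrac12\gamma\beta\|g_n\|^2,\label{descent}\\
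f_{n+1}&\le\big[\rho^2+\zeta_n(1-\rho^2)\big]f_n.\label{rate}
\end{align}
If in addition $\beta\le\beta_*$, then $\gamma\ge\omega\varepsilon$, and for all $s\ge s_*$,
\begin{equation}\label{Psistep}
\Psi_{s+1}(x^{(n+1)})\le\Big(1+\frac ps+\frac C{s^2}\Big)\Psi_s(x^{(n)})+C_0(1+s\xi_n)\beta(f_n-f_{n+1}).
\end{equation}
\end{theorem}

\begin{proof}
We have $\xi_n\le\gamma/20<1$ and $\beta L<2$. By Lemma \ref{angle}(b),
\[
f_{n+1}\le f_n-2\beta\ip{u_n}{g_n}+\beta^2L\|u_n\|^2\le f_n-\beta(\gamma-4\xi_n)\|g_n\|^2,
\]
which proves (\ref{descent}).

To prove (\ref{rate}), take $a,b$ from Lemma \ref{rho}; here $0<a<1$ and $\rho<1$. Put $h=(b-a)/2\ge\varepsilon$ and $e=u_n-\frac12(a+b)g_n$. Lemmas \ref{angle}(b) and \ref{rho}(a) give
\begin{equation}\label{disk}
\|e\|^2-h^2\|g_n\|^2=\|u_n\|^2-(a+b)\ip{u_n}{g_n}+ab\|g_n\|^2\le(1+a+b)\xi_n\|g_n\|^2 .
\end{equation}
Let $y_i$ and $e_i$ be the coordinates of $x^{(n)}$ and $e$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i\in[\mu,L]$. The coordinates of $x^{(n+1)}$ are $m_iy_i-\beta e_i$, where $m_i=1-\frac12\beta(a+b)\lambda_i$. Note that
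\[
|m_i|+\beta h\lambda_i=\max\{1-\beta a\lambda_i,\ \beta b\lambda_i-1\}\le\rho .
\]
The Cauchy--Schwarz inequality therefore yields
\[
\lambda_i(m_iy_i-\beta e_i)^2\le\rho\lambda_i\Big(|m_i|y_i^2+\frac{\beta e_i^2}{h\lambda_i}\Big)\le\rho^2\lambda_iy_i^2+\frac{\rho\beta}h\big(e_i^2-h^2\lambda_i^2y_i^2\big).
\]
We sum over $i$ and use (\ref{disk}), (\ref{descent}) and $(1+a+b)/h=2+(1+2a)/h\le5/\varepsilon$. This gives $f_{n+1}\le\rho^2f_n+\zeta_n(f_n-f_{n+1})$. Hence $f_{n+1}\le\frac{\rho^2+\zeta_n}{1+\zeta_n}f_n$, which implies (\ref{rate}).

Now let $\beta\le\beta_*$. Then $\beta L\le\omega\bar t$, so $\gamma\ge\omega\varepsilon$ and the spectrum of $T$ lies in $[0,\bar t\,]$. Write $x^{(n+1)}=(I-T)x^{(n)}+\tilde e$ with $\tilde e=(\beta/\omega)(g_n-\omega u_n)$. By Lemma \ref{angle}(b),
\[
\|\tilde e\|^2\le\big[1-2\omega(\omega-\xi_n)+\omega^2(1+\xi_n)\big]\|Tx^{(n)}\|^2\le(\varepsilon^2+3\xi_n)\|Tx^{(n)}\|^2 .
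\]
Applying Lemma \ref{scalar} to each coordinate and summing, we obtain
\[
\Psi_{s+1}(x^{(n+1)})\le\Big(1+\frac ps+\frac C{s^2}\Big)\Psi_s(x^{(n)})+\big(C+3(s+1)\xi_n\big)\|Tx^{(n)}\|^2 .
\]
By (\ref{descent}), $\|Tx^{(n)}\|^2\le C\beta(f_n-f_{n+1})$, and (\ref{Psistep}) follows.
\end{proof}

\begin{corollary}\label{tail}
Let $0<\alpha<1/\sqrt2$, $\gamma=2\omega-\beta L>0$ and $\bar r_n=(f_n/\mu)^{1/2}$. If $\bar r_N<\min\{\delta,\gamma\varepsilon\mu/(40M)\}$ for some $N$, then
\[
r_n\le\bar r_n\le\exp(\varepsilon^{-2})\,\rho^{\,n-N}\,\bar r_N,\qquad n\ge N .
\]
\end{corollary}

\begin{proof}
We have $r_n\le\bar r_n$ because $f_n\ge\mu r_n^2$. Let $\bar\rho=((1+\rho^2)/2)^{1/2}<1$. Induction with (\ref{rate}) gives $\bar r_n\le\bar\rho^{\,n-N}\bar r_N$ and $\zeta_n\le\frac12\bar\rho^{\,n-N}$ for $n\ge N$. Thus $\sum_{n\ge N}\zeta_n(1-\rho^2)\le1+\bar\rho\le2$. Since $\rho\ge\varepsilon$, (\ref{rate}) also gives $f_{n+1}\le\rho^2\exp\big(\varepsilon^{-2}\zeta_n(1-\rho^2)\big)f_n$. Multiplying these inequalities proves the claim.
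\end{proof}

Since $\bar r_0\le\sqrt\kappa\,r_0$, the case $N=0$ gives local convergence for every $\beta<2\omega/L$, with a radius proportional to $\kappa^{-1/2}$. The main theorem replaces this factor by $\kappa^{-p/2}$ for all step sizes up to the optimal one.

\begin{theorem}\label{main}
For each $0<\alpha<1/\sqrt2$ there are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, with the following property. Under Assumption \ref{asm}, if $0<\beta\le\beta_*$ and
\[
\|x^{(0)}-x^*\|\le c_\alpha\,\kappa^{-p/2}\min\Big\{\delta,\frac\mu M\Big\},\qquad p=\frac{\alpha^2}{1-\alpha^2},
\]
then every $\alpha$-admissible sequence converges to $x^*$, and
\[
\|x^{(n)}-x^*\|\le C_\alpha\,\kappa^{p/2}\rho(\beta)^n\,\|x^{(0)}-x^*\|,\qquad n\ge0 .
\]
In particular, the step size $\beta_*$ gives the rate $\rho_*$.
\end{theorem}

\begin{proof}
We use (\ref{Psistep}) for the first $N$ steps and Corollary \ref{tail} afterwards. Set
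\[
s_0=\frac{2s_*}{\beta L}\ge s_*,\qquad s_n=s_0+n,\qquad N=\lceil(\kappa-1)s_0\rceil ,
\]
so that
\begin{equation}\label{sN}
N\le\kappa s_0=\frac{2s_*}{\beta\mu}\le s_N\le2\kappa s_0 .
\end{equation}
With $C_0$ from (\ref{Psistep}), define for $0\le n\le N$
\[
\phi_n=(s_n/s_N)^{p/2}\le1,\qquad w_n=C_0(1+s_n\phi_n),\qquad \Phi_n=\Psi_{s_n}(x^{(n)})+w_n\beta f_n .
\]

\emph{Step 1: growth of $\Phi_n$.} Let $0\le n\le N$, and suppose that
\begin{equation}\label{boot}
r_j<\delta\quad\text{and}\quad\xi_j\le\frac{\omega\varepsilon^2}{20}\,\phi_j
\end{equation}
for all $j<n$. For these $j$, Theorem \ref{single} applies, $f_{j+1}\le f_j$, and $C_0(1+s_j\xi_j)\le w_j$. Hence
\[
\Phi_{j+1}\le\Big(1+\frac p{s_j}+\frac C{s_j^2}\Big)\Psi_{s_j}(x^{(j)})+w_j\beta f_j+(w_{j+1}-w_j)\beta f_{j+1}.
\]
The mean value theorem gives $0\le w_{j+1}-w_j\le C_0(1+p/2)\phi_{j+1}\le3C_0\phi_j$. By (\ref{Psilow}), $\beta f_{j+1}\le\beta f_j\le C\Phi_j/s_j$. Therefore
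\[
\Phi_{j+1}\le\Big(1+\frac p{s_j}+\frac C{s_j^2}+\frac{C\phi_j}{s_j}\Big)\Phi_j .
\]
Comparison with integrals shows that
\[
\sum_{j<n}\frac1{s_j}\le1+\log\frac{s_n}{s_0},\qquad\sum_{j<n}\frac1{s_j^2}\le2,\qquad\sum_{j<n}\frac{\phi_j}{s_j}\le\frac2p .
\]
Also $\Phi_0\le Cr_0^2$, because $\chi(t)\le t$ on $[0,\bar t\,]$ and $s_0\beta L=2s_*$. We conclude that
\begin{equation}\label{Phibound}
\Phi_n\le C(s_n/s_0)^p\,r_0^2\le C_1\kappa^p\phi_n^2\,r_0^2,
\end{equation}
where $C_1$ does not depend on the choice of $c_\alpha$.

\emph{Step 2: induction.} By (\ref{Psilow}) and (\ref{Phibound}),
\[
r_n\le(C_1/p)^{1/2}c_\alpha\phi_n\min\{\delta,\mu/M\}.
\]
If $c_\alpha$ is small enough, this implies (\ref{boot}) for $j=n$. Hence (\ref{Phibound}) holds for all $n\le N$, and $r_n\le C\kappa^{p/2}r_0$ for these $n$.

\emph{Step 3: linear convergence.} By (\ref{sN}), (\ref{Psilow}) and (\ref{Phibound}),
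\[
\bar r_N^2=f_N/\mu\le s_N\beta f_N\le C\kappa^pr_0^2 .
\]
Since $\gamma\ge\omega\varepsilon$, Corollary \ref{tail} applies after a further decrease of $c_\alpha$. It gives $r_n\le C\kappa^{p/2}\rho^{\,n-N}r_0$ for $n\ge N$, and by Step 2 the same bound holds for $n\le N$. Finally, Lemma \ref{rho} gives $1-\rho\le\beta\mu$ and $\rho\ge\varepsilon$, so that
\[
\rho^{-N}\le\exp\big(N(1-\rho)/\rho\big)\le\exp(2s_*/\varepsilon).
\]
This proves the theorem.
\end{proof}

\section{Sharpness of the convergence results}
We now construct admissible sequences that match the results of Section 4. Each example extends to larger $k$ and $d-k$: add terms $\pm\mu x_i^2/2$ in new variables, start these variables at $0$, and use the exact projector on them.

\subsection{The rate and the local threshold}
The first example adapts \cite[Example 5.2]{dgt} to a saddle point and an arbitrary fixed step size.

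\begin{theorem}\label{sharprate}
Let $0<\alpha\le1/\sqrt2$, $\beta>0$ and $1\le k\le d-1$. There is a quadratic energy satisfying Assumption \ref{asm} that has, for each $r_0>0$, an $\alpha$-admissible sequence with $r_n=\rho(\beta)^nr_0$ for all $n$.
\end{theorem}

\begin{proof}
Take $E=\frac12(-\mu x_1^2+Lx_2^2)$ and $\hat v^{(n)}_1=(\cos\theta,(-1)^n\sin\theta)^\top$, so that the projector error is $\sin\theta=\alpha$. Let $\Sigma=\mathrm{diag}(1,-1)$. The iteration matrix is
\begin{equation}\label{Qex}
Q=\begin{bmatrix}1-\omega\beta\mu&\varepsilon\beta L\\-\varepsilon\beta\mu&1-\omega\beta L\end{bmatrix}
\end{equation}
for even $n$, and $\Sigma Q\Sigma$ for odd $n$. The characteristic polynomial of $\Sigma Q$ is (\ref{poly}). If $\Sigma Qx^{(0)}=\rho x^{(0)}$, then $x^{(n)}=\rho^n\Sigma^nx^{(0)}$.
\end{proof}

At $\alpha=1/\sqrt2$ we have $\rho=(1+\beta^2\mu L)^{1/2}>1$, and the same sequence is admissible for every larger $\alpha$. Together with Lemma \ref{rho}(b) and Corollary \ref{tail}, this shows that for $\alpha>0$ local convergence is guaranteed if and only if $\beta L<2(1-2\alpha^2)$.

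\subsection{The global threshold}
The remaining examples have $k=m\ge2$ and variables $x=(y,z)\in\R^m\times\R^m$. Their energies are smooth and odd in $z$. Put $F(y)=\nabla_zE(y,0)$. Oddness gives
\begin{equation}\label{odd}
\nabla E(y,0)=\begin{bmatrix}0\\F(y)\end{bmatrix},\qquad
\nabla^2E(y,0)=\begin{bmatrix}0&B^\top\\B&0\end{bmatrix},\qquad B=DF(y).
\end{equation}
The eigenvalues of this Hessian are the singular values of $B$ and their negatives. If $B$ is invertible, we write $B=U|B|$ with $U$ orthogonal and set $\bar u(y)=U^\top F(y)$.

\begin{lemma}\label{realize}
If $B$ is invertible and $u\in\R^m$ satisfies
\begin{equation}\label{cone}
\|u\|=\|\bar u(y)\|,\qquad\|u-\bar u(y)\|\le2\alpha\|\bar u(y)\|,
\end{equation}
then $(y,0)\mapsto(y-\beta u,0)$ is an $\alpha$-admissible step.
\end{lemma}

\begin{proof}
By (\ref{cone}) there is a plane rotation $Z$ with $Z\bar u(y)=u$ and $\|Z-I\|\le2\alpha$. Let
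\[
S=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix},\qquad
\hat S=\begin{bmatrix}0&ZU^\top\\UZ^\top&0\end{bmatrix}.
\]
Both matrices are symmetric and orthogonal, with trace zero. The product $S\nabla^2E(y,0)=\mathrm{diag}(|B|,U|B|U^\top)$ is symmetric positive definite, so $S=S(y,0)$ by uniqueness of the polar decomposition. Hence $\hat P=(I-\hat S)/2$ is an orthogonal projector of rank $m$ with $\|\hat P-P(y,0)\|=\frac12\|Z-I\|\le\alpha$. Finally, $\hat S\nabla E(y,0)=(u,0)$.
\end{proof}

\begin{theorem}\label{cycle}
Let $1/\sqrt{\kappa+1}<\alpha<1/\sqrt2$ and $\mathcal C=\{(y,0):\|y\|=1\}\subset\R^2\times\R^2$. There is a smooth energy, odd in $z$, that satisfies Assumption \ref{asm} with $k=2$, $\delta=\infty$ and some $M$, and has the following property. For every $0<\beta\le2/L$ and $(y,0)\in\mathcal C$, some $u$ satisfies (\ref{cone}) and $(y-\beta u,0)\in\mathcal C$. Consequently there are $\alpha$-admissible sequences that stay on $\mathcal C$, however small $\beta$ is.
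\end{theorem}

\begin{proof}
Let $J$ be the rotation of $\R^2$ by $\pi/2$, and let $\ell=((\|y\|-1)^2+\|z\|^2)^{1/2}$ be the distance to $\mathcal C$. For $0<\iota<1/2$ choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\iota,\infty)$, and satisfies $|\ell\varphi'(\ell)|+|\ell^2\varphi''(\ell)|\le\iota$. A fixed smooth step function of $K^{-1}\log(\iota/\ell)$ has these properties when $K$ is large. Define
\[
E(y,z)=\sqrt{\mu L}\,\big(\ip yz+\varphi(\ell)\,q(y,z)\big),\qquad q(y,z)=\frac\omega\varepsilon(\|y\|^2-1)\ip{Jy}z .
\]
This energy is smooth and odd in $z$. It equals $\sqrt{\mu L}\ip yz$ where $\ell\ge\iota$. Thus $\nabla E(0)=0$, and $\nabla^2E$ is globally Lipschitz.

We check the spectral bounds where $\ell<\iota$. There $q=O(\ell^2)$ and $\nabla q=O(\ell)$, while $\|\nabla\ell\|=1$ and $\nabla^2\ell=O(1/\ell)$ off $\mathcal C$. If $(\bar y,0)$ is the nearest point of $\mathcal C$, it follows that $\nabla^2(\varphi q)=\varphi\,\nabla^2q(\bar y,0)+O(\iota)$. So $\nabla^2E/\sqrt{\mu L}$ is within $O(\iota)$ of a block matrix of the form (\ref{odd}) with
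\[
B=I+2hJ\bar y\bar y^\top,\qquad h=\varphi\,\omega/\varepsilon\in[0,\omega/\varepsilon].
\]
This shear has singular values $\sqrt{1+h^2}\pm h$, which lie in $[\sqrt p,1/\sqrt p\,]$. Since $p\kappa>1$, this interval is contained in $(\kappa^{-1/2},\kappa^{1/2})$. By Weyl's inequality, Assumption \ref{asm}(ii) holds everywhere if $\iota$ is small.

On $\mathcal C$ we have $F(y)=\sqrt{\mu L}\,y$. In the basis $(y,Jy)$,
\[
\frac{DF(y)}{\sqrt{\mu L}}=\begin{bmatrix}1&0\\2\omega/\varepsilon&1\end{bmatrix}
=\begin{bmatrix}\varepsilon&-\omega\\\omega&\varepsilon\end{bmatrix}
\begin{bmatrix}\varepsilon+2\omega^2/\varepsilon&\omega\\\omega&\varepsilon\end{bmatrix},
\]
and this is the polar decomposition. Hence $\bar u(y)=\sqrt{\mu L}\,(\sin2\theta\,y-\cos2\theta\,Jy)$. Since
\[
\tfrac12\beta\sqrt{\mu L}\le\kappa^{-1/2}<\tan\theta<\sin2\theta,
\]
there is $\vartheta\in(0,2\theta)$ with $\sin\vartheta=\frac12\beta\sqrt{\mu L}$. The vector $u=\sqrt{\mu L}\,(\sin\vartheta\,y-\cos\vartheta\,Jy)$ makes an angle less than $2\theta$ with $\bar u(y)$, so it satisfies (\ref{cone}). Moreover, $\|y-\beta u\|^2=1-2\beta\sqrt{\mu L}\sin\vartheta+\beta^2\mu L=1$.
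\end{proof}

\subsection{The convergence radius}
We first show that growth by the factor $\kappa^{p/2}$ occurs for a quadratic energy $E=\ip{\Lambda y}z$ with $\Lambda$ diagonal and positive. For this energy $\bar u(y)=\Lambda y$.

\begin{lemma}\label{amplify}
Let $0<\alpha<1/\sqrt2$, and let $\kappa$ be large enough in terms of $\alpha$. Let $m\ge1+\log^2\kappa$ and $0<\beta\le2/L$. There are a diagonal $\Lambda\in\R^{m\times m}$ with spectrum in $[\mu,L]$ and nonzero vectors $y_0,\dots,y_N$ of strictly increasing norm such that $y_{n+1}=y_n-\beta u_n$, each $u_n$ satisfies (\ref{cone}) with $\bar u(y_n)=\Lambda y_n$, and
\[
\|y_N\|\ge c\,\kappa^{p/2}\|y_0\|,\qquad\|\Lambda y_N\|\le C_2\,\mu\|y_N\|.
\]
\end{lemma}

\begin{proof}
Let $K\ge4$ be a large constant, to be fixed in terms of $\alpha$, and assume $\log\kappa\ge K$. The implied constants in Steps 1 and 2 do not depend on $K$. Put $t_0=K/L$, $\lambda_0=0$ and, for $1\le j\le m$,
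\[
\lambda_j=\mu(\kappa/4)^{\frac{j-1}{m-1}},\qquad (y_0)_j^2=e^{-2t_0\lambda_j}\int_{\lambda_{j-1}}^{\lambda_j}\lambda^{p-1}\,d\lambda .
\]
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and
\[
\Delta(t)=\frac1{Lt}+\mu t+\frac1{\log\kappa},
\]
so that $\Delta(t)\le3/K$ for $t_0\le t\le1/(K\mu)$.

\emph{Step 1: moments.} Let $y=\prod_{l<n}(I-\tau_l\Lambda)\,y_0$, where $0<\tau_l\le4/L$ and $t:=t_0+\sum_{l<n}\tau_l\le1/(K\mu)$. We claim that
\begin{equation}\label{moments}
\frac{\|\Lambda y\|}{\|y\|}=\frac p{2\alpha t}\big(1+O(\Delta(t))\big),\qquad
\frac{\ip{\Lambda y}y}{\|\Lambda y\|\,\|y\|}=\alpha+O(\Delta(t)).
\end{equation}
Let $w(\lambda)=e^{-2t_0\lambda}\prod_{l<n}(1-\tau_l\lambda)^2$. Since $e^{-v}(1-v^2)\le1-v\le e^{-v}$ on $[0,1]$ and $\sum_l\tau_l^2\le4t/L$,
\[
0\le e^{-2t\lambda}-w(\lambda)\le\frac{2(2t\lambda)^2}{Lt}\,e^{-2t\lambda},\qquad0<\lambda\le L/4 .
\]
For such $\lambda$, let $\bar\lambda$ be the smallest $\lambda_j\ge\lambda$, and put $v=2t\lambda$ and $\bar v=2t\bar\lambda$. For $j\ge1$ we have $\lambda_{j+1}/\lambda_j\le1+2/\log\kappa$, so $0\le\bar v-v\le2\mu t+2v/\log\kappa$. It follows that
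\[
|\bar v^{\,i}w(\bar\lambda)-v^ie^{-v}|\le C\Delta(t)(1+v)e^{-v/2},\qquad i=0,1,2 .
\]
Since also $\int_{Lt/2}^\infty v^{p+i-1}e^{-v}\,dv\le C/(Lt)$, we obtain
\[
(2t)^{p+i}\ip y{\Lambda^iy}=\int_0^{Lt/2}\bar v^{\,i}\,w(\bar\lambda)\,v^{p-1}\,dv=\Gamma(p+i)+O(\Delta(t)).
\]
For large $K$ this proves (\ref{moments}), because $p/(p+1)=\alpha^2$.

\emph{Step 2: one step.} Suppose that $y_n$ is a positive multiple of a vector as in Step 1, with $t=t_n$. Define $\vartheta\in(0,\pi/2)$ by $\ip{\Lambda y_n}{y_n}=\|\Lambda y_n\|\|y_n\|\sin\vartheta$. By (\ref{moments}), $\vartheta=\theta+O(\Delta(t_n))$. We rotate $\Lambda y_n$ away from $y_n$ by the angle $2\theta$ and obtain
\[
u_n=a_n\Lambda y_n-b_ny_n,\qquad a_n=\frac{\cos(2\theta-\vartheta)}{\cos\vartheta},\qquad b_n=\frac{\sin2\theta}{\cos\vartheta}\,\frac{\|\Lambda y_n\|}{\|y_n\|}.
\]
This vector satisfies (\ref{cone}), and $\ip{u_n}{y_n}=-\|\Lambda y_n\|\|y_n\|\sin(2\theta-\vartheta)$. We have $a_n=1+O(\Delta(t_n))$ and $0<\beta b_n\le C/(Lt_n)$. Hence
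\[
y_{n+1}=(1+\beta b_n)(I-\tau_n\Lambda)y_n,\qquad\tau_n=\frac{\beta a_n}{1+\beta b_n}=\beta\big(1+O(\Delta(t_n))\big).
\]
For large $K$ we get $\beta/2\le\tau_n\le2\beta\le4/L$, so the construction continues with $t_{n+1}=t_n+\tau_n$ as long as $t_{n+1}\le1/(K\mu)$. By (\ref{moments}), again for large $K$,
\[
\frac{\|y_{n+1}\|^2}{\|y_n\|^2}\ge1+2\beta\frac{\|\Lambda y_n\|}{\|y_n\|}\sin(2\theta-\vartheta)\ge1+\frac{p\tau_n}{t_n}\big(1-C\Delta(t_n)\big)>1 .
\]
Since $\log(t_{n+1}/t_n)\le\tau_n/t_n\le4\Delta(t_n)$, this implies
\begin{equation}\label{loggrowth}
\log\frac{\|y_{n+1}\|^2}{\|y_n\|^2}\ge p\log\frac{t_{n+1}}{t_n}-C\,\frac{\tau_n}{t_n}\Delta(t_n).
\end{equation}

\emph{Step 3: summation.} Fix $K$, and let $N$ be the first index with $t_N\ge1/(2K\mu)$. For large $\kappa$ we have $N\ge1$ and $t_N\le1/(K\mu)$. Then (\ref{moments}) gives $\|\Lambda y_N\|\le C_2\mu\|y_N\|$. Since $t_{n+1}\le2t_n$,
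\[
\sum_{n<N}\frac{\tau_n}{t_n}\Delta(t_n)\le4\int_{1/L}^{1/\mu}\Delta(t)\,\frac{dt}t\le12 .
\]
Summing (\ref{loggrowth}) and using $t_N/t_0\ge\kappa/(2K^2)$, we obtain $\|y_N\|^2\ge c\,\kappa^p\|y_0\|^2$.
\end{proof}

The sequence in Lemma \ref{amplify} may be multiplied by any positive number. We use it either to leave the ball of radius $\delta$ or to drive a second group of variables onto the circle of Theorem \ref{cycle}.

\begin{theorem}\label{radius}
For each $0<\alpha<1/\sqrt2$ there are $\kappa_\alpha$ and $C'_\alpha$, depending only on $\alpha$, with the following property. Let $\kappa=L/\mu\ge\kappa_\alpha$, $M>0$, $\delta\in(0,\infty]$, $0<\beta\le2/L$ and $\min\{k,d-k\}\ge3+\log^2\kappa$. Then there are a smooth energy satisfying Assumption \ref{asm} and an $\alpha$-admissible sequence that does not converge to $x^*$, although
\[
\|x^{(0)}-x^*\|\le C'_\alpha\,\kappa^{-p/2}\min\Big\{\delta,\frac\mu M\Big\}.
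\]
\end{theorem}

\begin{proof}
Take $m=\min\{k,d-k\}-2$, and let $\Lambda$ and $y_0,\dots,y_N$ be given by Lemma \ref{amplify}.

\emph{Case 1: $\delta\le\mu/M$.} Scale the sequence so that $\|y_N\|=2\delta$. Then $\|y_0\|\le C\kappa^{-p/2}\delta$. By Lemma \ref{realize}, the points $x^{(n)}=(y_n,0)$, $n\le N$, are produced by admissible steps for $E_0=\ip{\Lambda y}z$. Let $\varphi$ be a smooth cutoff that equals $1$ near $x^{(N)}$ and vanishes near the earlier iterates and on the ball $\|x\|\le\delta$. Set
\[
E(x)=E_0(x)-\varphi(x)\ip{\nabla E_0(x^{(N)})}{x-x^{(N)}} .
\]
This energy satisfies Assumption \ref{asm} and admits the same first $N$ steps. The point $x^{(N)}$ is another saddle point of $E$, with the same Hessian as $x^*$, and the iteration remains there.

\emph{Case 2: $\delta>\mu/M$.} Let $\mathcal E$ be the energy of Theorem \ref{cycle} with $(\mu,L)$ replaced by $(1,2/p)$. It depends only on $\alpha$. Let $C_3$ be a Lipschitz constant of $\nabla^2\mathcal E$, and put $R=C_3\mu/M$. For $y',z'\in\R^2$ define
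\[
E_1(y',z')=\mu R^2\,\mathcal E(y'/R,z'/R),\qquad E=\ip{\Lambda y}z+E_1(y',z').
\]
If $\kappa\ge2/p$, then $E$ satisfies Assumption \ref{asm} in the whole space with the given $\mu,L,M$. It is odd in $(z,z')$, and $\bar u(y,y')=(\Lambda y,\bar u_1(y'))$, where $\bar u_1$ is the corresponding vector for $E_1$. We have $\bar u_1(0)=0$, and $\|\bar u_1(y')\|\le\Theta:=2\mu R/p$ for $\|y'\|\le R$. We keep $(z,z')=0$ and choose directions satisfying (\ref{cone}) in three stages.

In the first stage we start at $(y_0,0)$ and use the directions $(u_n,0)$. After $N$ steps we reach $(y_N,0)$.

The second stage has $N'=\lceil1/(\beta\mu)\rceil\le2/(\beta\mu)$ steps. Let $v=(R/(\beta N'),0)^\top\in\R^2$, so that $\|v\|\le\Theta$. We use the direction
\[
u=(\varsigma\Lambda y,-v),\qquad\varsigma=\Big(1+\frac{\|\bar u_1(y')\|^2-\|v\|^2}{\|\Lambda y\|^2}\Big)^{1/2}.
\]
Then $\|u\|=\|\bar u\|$, and $y'$ moves along the segment from $0$ to $(R,0)^\top$. As long as
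\begin{equation}\label{large}
\|\Lambda y\|\ge2\Theta/\alpha,
\end{equation}
the factor $\varsigma$ is well defined, $|\varsigma-1|\le\alpha^2/4$, and
\[
\|u-\bar u\|\le\tfrac14\alpha^2\|\Lambda y\|+2\Theta\le2\alpha\|\bar u\| .
\]
Thus (\ref{large}) implies (\ref{cone}).

To ensure (\ref{large}), recall that $\|\Lambda y_N\|\le C_2\mu\|y_N\|$. Hence the coordinates with $\lambda_j\le2C_2\mu$ carry at least $3/4$ of $\|y_N\|^2$. Each step multiplies such a coordinate by $1-\beta\varsigma\lambda_j\ge1-4C_2\beta\mu$. If $\kappa\ge16C_2$, the product of at most $N'$ of these factors is at least $e^{-16C_2}$. So, provided that (\ref{large}) held at the previous steps of this stage,
\[
\|\Lambda y\|\ge\mu\|y\|\ge\tfrac12e^{-16C_2}\mu\|y_N\|\ge c\,\mu\kappa^{p/2}\|y_0\| .
\]
We scale $y_0$ so that the right-hand side equals $2\Theta/\alpha$. Then (\ref{large}) holds throughout the stage by induction, and $\|y_0\|=C\kappa^{-p/2}\mu/M$.

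The third stage starts with $\|y'\|=R$. A step of size $\beta$ for $E_1$ is a rescaled step of size $\beta\mu\le2/\kappa\le p$ for $\mathcal E$. By Theorem \ref{cycle} there is $u'$ that satisfies (\ref{cone}) for $E_1$ and keeps $\|y'-\beta u'\|=R$. The direction $(\Lambda y,u')$ then satisfies (\ref{cone}) for $E$. Repeating this choice gives $\|x^{(n)}\|\ge R$ for all $n\ge N+N'$.
\end{proof}

\section{Concluding remarks}
The effect of the eigenvector error on discrete high-index saddle dynamics is governed by $p=\alpha^2/(1-\alpha^2)$. For $p<1/\kappa$, convergence is global if the Hessian bounds hold everywhere and the step size is small enough. For $1/\kappa<p<1$, only local convergence can be guaranteed in general. For fixed $p\in(0,1)$, large $\kappa$ and every $\beta\le\beta_*$, Theorems \ref{main} and \ref{radius} show that the guaranteed radius has the order $\kappa^{-p/2}\min\{\delta,\mu/M\}$. For $p\ge1$, even local convergence can fail.

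Some questions remain. The convergence theorems, the exact rate and the threshold $1/\sqrt2$ hold for every index. However, the radius is shown to be optimal only for $\min\{k,d-k\}\ge3+\log^2\kappa$, and the global threshold only for $\min\{k,d-k\}\ge2$. Better bounds may hold for a small fixed index. We have not treated global convergence at $p=1/\kappa$, nor tracked the dependence of $c_\alpha$ and $C_\alpha$ on $\alpha$. Finally, the examples of Section 5 use the least favorable admissible subspaces, and a particular eigensolver may perform better.

\end{document}
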